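\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\dual}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\wkto}{\rightharpoonup}

\title{A short proof of pointwise convergence\\ for multi-bang regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with multi-bang regularization, a convex method for recovering
a function with finitely many prescribed values from noisy data. By a theorem
of Clason and Do, a discrete-valued weak limit of the regularized solutions is
also their limit almost everywhere along a subsequence. We prove this in a few
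lines from the fact that the penalty lies above $\frac12\norm{\cdot}_{L^2}^2$
and agrees with it on discrete-valued functions. No subdifferentials, Bregman
distances, or case distinctions are needed. An example shows that the
subsequence must be chosen suitably, which clarifies a step in the original
proof.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that the unknown of an inverse problem $Ku=y^\dag$ is expected to lie in
\[
    U:=\{u\in L^2(\Omega): u(x)\in\{u_1,\dots,u_d\}
    \text{ for almost every } x\in\Omega\}
\]
for given numbers $u_1<\dots<u_d$. As $U$ is not weakly closed, it is unsuitable
as a constraint. Multi-bang regularization instead uses the Tikhonov functional
\[
    \tfrac12\norm{Ku-y^\delta}_Y^2+\alpha\calG(u),
\]
where $y^\delta$ is the measurement and $\calG$ is a convex integral functional
whose integrand has kinks at the $u_i$. The penalty is due to Clason and Kunisch
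\cite{CK14,CK16}, and its use for inverse problems was analyzed by Clason and Do
\cite{CD}. The main result of the latter, \cite[Thm.~4.3]{CD}, upgrades the weak
subsequential convergence of minimizers for vanishing noise to convergence
almost everywhere whenever the limit belongs to $U$.

The proof in \cite{CD} computes the subdifferential of $\calG$, selects a
subgradient satisfying a strict complementarity condition, and shows that the
associated Bregman distance tends to zero. A scalar lemma, proved by the
three-point identity and a case analysis, then converts this into convergence of
function values. The purpose of this note is to replace all of these steps by
the comparison
\[
    \norm{u}_{L^2(\Omega)}^2\le 2\calG(u),
    \qquad\text{with equality for } u\in U.
\]
It turns the bound on the penalty that comes from minimality into a bound on the
norm, and expanding a square gives strong convergence. We rely only on textbook
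facts about Hilbert spaces and the Lebesgue integral.

\bigskip

The ingredients have well-known precedents. Passing from weak convergence and a
norm bound to strong convergence is the Radon--Riesz argument, which is
classical for Tikhonov regularization with a quadratic penalty; see, e.g.,
\cite{EKN}. For multi-bang problems it appears in \cite[Prop.~2.4]{CTW},
following \cite[Prop.~4.1]{CK16}, where a term $\frac\gamma2\norm{u}^2$ is added
to the functional and $\gamma\to0$. The comparison above is implicit in the
construction of $\calG$ as a convex envelope in \cite[\S\,3]{CK16}. What we add
is the observation that these two facts together prove the theorem, with no
quadratic term added. The general principle that extremality of a weak limit
forces strong convergence is found in Visintin \cite{Visintin} and Balder
\cite{Balder}; their results are not used here. Other convergence results for
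the multi-bang penalty concern fixed $\alpha$ and work with the dual variable,
under a compactness assumption \cite[Prop.~3.4]{CTW} or an active set condition
\cite{CDP}. Multi-bang regularization is also studied in the thesis \cite{Do},
which we have not been able to consult.

\bigskip

Section~\ref{sec:multibang} defines the penalty and verifies the comparison.
Section~\ref{sec:convergence} fixes the setting and includes the standard proof
of weak convergence. The theorem is proved in Section~\ref{sec:pointwise}, and
Section~\ref{sec:example} shows by an example that the choice of subsequence in
its statement cannot be avoided.

\section{Multi-bang penalty}\label{sec:multibang}

Throughout, $\Omega\subset\R^N$ is a bounded domain, $X:=L^2(\Omega)$ has norm
$\norm{\cdot}$ and inner product $\dual{\cdot,\cdot}$, and $u_1<\dots<u_d$ are
real numbers with $d\ge2$. The multi-bang penalty is
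$\calG(u):=\int_\Omega g(u(x))\,dx$ with
\[
    g(v):=\begin{cases}
        \frac12\bigl((u_i+u_{i+1})v-u_iu_{i+1}\bigr)
            &\text{if } v\in[u_i,u_{i+1}],\quad 1\le i<d,\\
        \infty &\text{if } v\notin[u_1,u_d].
    \end{cases}
\]
For $v\in[u_i,u_{i+1}]$, the difference
\[
    2g(v)-v^2=(v-u_i)(u_{i+1}-v)
\]
is nonnegative and vanishes at both endpoints. Integration therefore gives
\begin{equation}\label{eq:comparison}
    \norm{u}^2\le 2\calG(u)\quad\text{for all } u\in X,
    \qquad
    \norm{u}^2=2\calG(u)\quad\text{for all } u\in U.
\end{equation}

\section{Multi-bang regularization}\label{sec:convergence}

The setting is that of \cite[\S\,3]{CD}. Let $Y$ be a Hilbert space, and let
$K:X\to Y$ be linear and weakly closed, meaning that $w_n\wkto w$ and
$Kw_n\wkto y$ imply $Kw=y$. We suppose that
\begin{equation}\label{eq:inverse}
    Ku=y^\dag
\end{equation}
has a solution with $\calG(u)<\infty$. (This is implicit in \cite{CD}, and it is
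automatic in the situation of the main theorem, where there is a solution in
$U$.) A solution is called \emph{$\calG$-minimizing} if no other solution has a
smaller value of $\calG$.

Let data $y^{\delta_n}\in Y$ and parameters $\alpha_n>0$ satisfy
\begin{equation}\label{eq:parameters}
    \norm{y^{\delta_n}-y^\dag}_Y\le\delta_n\to0,\qquad
    \alpha_n\to0,\qquad \frac{\delta_n^2}{\alpha_n}\to0,
\end{equation}
and write $\bar u_n:=u_{\alpha_n}^{\delta_n}$ for any solution of
\begin{equation}\label{eq:tikhonov}
    \min_{u\in X}\ \tfrac12\norm{Ku-y^{\delta_n}}_Y^2+\alpha_n\calG(u).
\end{equation}
All we use about $\bar u_n$ is that its objective value does not exceed that of
any solution $u$ of \eqref{eq:inverse}, so that
\begin{equation}\label{eq:minimality}
    \norm{K\bar u_n-y^{\delta_n}}_Y^2+2\alpha_n\calG(\bar u_n)
    \le\delta_n^2+2\alpha_n\calG(u)
    \qquad\text{whenever } Ku=y^\dag.
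\end{equation}
The weak limit to which the main theorem refers comes from the following
standard fact, stated as \cite[Prop.~3.3]{CD}.

\begin{proposition}[Weak convergence]\label{prop:weak}
    If \eqref{eq:parameters} holds, then $\{\bar u_n\}_{n\in\N}$ has a weakly
    convergent subsequence, and the limit $u^\dag$ of any such subsequence is a
    $\calG$-minimizing solution of \eqref{eq:inverse}.
\end{proposition}
\begin{proof}
    Insert a solution with $\calG(u)<\infty$ into \eqref{eq:minimality}. Since
    $2\calG(\bar u_n)\ge\norm{\bar u_n}^2\ge0$, it follows that
    $\{\bar u_n\}_{n\in\N}$ is bounded and that $K\bar u_n\to y^\dag$. Hence a
    weakly convergent subsequence exists, and the limit $u^\dag$ of any such
    subsequence solves \eqref{eq:inverse} by weak closedness.

    The nonnegative integrand $g$ is lower semicontinuous, and it is convex
    because its slopes increase. Thus $\calG$ is convex and, by Fatou's lemma,
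    lower semicontinuous, and so it is weakly lower semicontinuous. Along the
    subsequence, \eqref{eq:minimality} now gives
    $\calG(u^\dag)\le\liminf\calG(\bar u_n)\le\calG(u)$ for every solution $u$.
\end{proof}

\section{Pointwise convergence}\label{sec:pointwise}

We can now prove \cite[Thm.~4.3]{CD}. From Proposition~\ref{prop:weak} we need
only that the limit solves \eqref{eq:inverse}; its $\calG$-minimality plays no
role.

\begin{theorem}\label{thm:main}
    Let \eqref{eq:parameters} hold, and let a subsequence of
    $\{\bar u_n\}_{n\in\N}$ converge weakly to $u^\dag$, where
    $u^\dag(x)\in\{u_1,\dots,u_d\}$ almost everywhere. Then this subsequence
    converges to $u^\dag$ strongly in $L^2(\Omega)$, and it has a subsequence
    converging to $u^\dag$ almost everywhere. In particular, the subsequence in
    Proposition~\ref{prop:weak} can be chosen to converge to $u^\dag$ pointwise
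    almost everywhere.
\end{theorem}
\begin{proof}
    Since $u^\dag\in U$ solves \eqref{eq:inverse}, we obtain from
    \eqref{eq:comparison} and \eqref{eq:minimality} that
    \[
        \norm{\bar u_n}^2\le 2\calG(\bar u_n)
        \le 2\calG(u^\dag)+\frac{\delta_n^2}{\alpha_n}
        =\norm{u^\dag}^2+\frac{\delta_n^2}{\alpha_n}.
    \]
    Along the weakly convergent subsequence, we therefore have
    \[
        \norm{\bar u_n-u^\dag}^2
        =\norm{\bar u_n}^2-\norm{u^\dag}^2-2\dual{u^\dag,\bar u_n-u^\dag}
        \le\frac{\delta_n^2}{\alpha_n}-2\dual{u^\dag,\bar u_n-u^\dag}\to0.
    \]
    Choose indices $n_1<n_2<\cdots$ from this subsequence with
    $\norm{\bar u_{n_k}-u^\dag}^2\le2^{-k}$. Then
    $\sum_k|\bar u_{n_k}-u^\dag|^2$ has finite integral, so its terms tend to
    zero almost everywhere.
\end{proof}

Because $\Omega$ is bounded and $|\bar u_n-u^\dag|\le u_d-u_1$ almost
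everywhere, convergence in $L^2(\Omega)$ implies convergence in $L^p(\Omega)$
for all $1\le p<\infty$, which is the consequence recorded after
\cite[Thm.~4.3]{CD}. If $u^\dag\in U$ is the only $\calG$-minimizing solution,
as happens for injective $K$, then Proposition~\ref{prop:weak} and
Theorem~\ref{thm:main} apply to every subsequence with the same limit, and the
whole sequence converges in these norms.

Two extensions need no further work. First, linearity of $K$ was never used, so
the theorem holds for global minimizers with any weakly closed forward operator.
Second, for a finite set $M\subset\R^m$, the vector-valued penalty of \cite{CTW}
with quadratic cost takes as $g$ the largest convex function that is at most
$\frac12|\cdot|^2$ on $M$. As $\frac12|\cdot|^2$ is itself such a function, we
have $g\ge\frac12|\cdot|^2$ with equality on $M$. Hence \eqref{eq:comparison}
and the proof of Theorem~\ref{thm:main} remain valid in $L^2(\Omega;\R^m)$ for
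$M$-valued limits.

\section{Example}\label{sec:example}

The statement of \cite[Thm.~4.3]{CD} speaks of ``the subsequence'' whose
existence is asserted in \cite[Prop.~3.3]{CD}. Its proof infers convergence
almost everywhere of the nonnegative Bregman integrands from the convergence of
their integrals to zero, a step that requires passing to a further subsequence.
The following instance of the familiar typewriter sequence shows that no proof
can avoid this: the assertion is false if it is read as applying to \emph{every}
weakly convergent subsequence.

Take $\Omega=(0,1)$, $Y=X$, $K=\mathrm{Id}$, $d=2$, $(u_1,u_2)=(0,1)$, and
$y^\dag=0$. The only solution of \eqref{eq:inverse} is $u^\dag=0\in U$. For
$n=2^k+j$ with integers $k\ge0$ and $0\le j<2^k$, put
\[
    I_n:=\Omega\cap\bigl[j2^{-k},(j+1)2^{-k}\bigr),\qquad
    \delta_n:=3n^{-1/2},\qquad \alpha_n:=n^{-1/2},\qquad
    y^{\delta_n}:=2\chi_{I_n}.
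\]
Then $\norm{y^{\delta_n}}^2=4\cdot2^{-k}<8/n<\delta_n^2$ and
$\delta_n^2/\alpha_n=9n^{-1/2}$, so \eqref{eq:parameters} holds. Since
$g(v)=v/2$ on $[0,1]$, problem \eqref{eq:tikhonov} is solved pointwise by
projecting $y^{\delta_n}(x)-\alpha_n/2$ onto $[0,1]$. As $0<\alpha_n\le1$, this
gives
\[
    \bar u_n=\chi_{I_n}.
\]
The whole sequence converges to $u^\dag$ in $L^2(\Omega)$. However, each
$x\in\Omega$ lies in exactly one of the $2^k$ intervals of level $k$. Thus
$\bar u_n(x)$ takes both values $0$ and $1$ infinitely often, and the sequence
converges at no point of $\Omega$.

\section{Conclusion}

Convergence of multi-bang regularization to a discrete-valued limit follows from
the same computation as for quadratic Tikhonov regularization, because the
multi-bang penalty touches the quadratic one from above at that limit. Every
subsequence converging weakly to such a limit converges strongly. Convergence
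almost everywhere holds along a suitably chosen subsequence, and under the
stated hypotheses this choice cannot be omitted.

\end{document}
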